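# Verification number and mixing time of samplers for causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian causal discovery usually runs a Markov chain over DAGs or vertex orderings. We study whether these chains mix in polynomial time on sparse models once the data identify the Markov equivalence class. For Gaussian models of bounded degree on $p$ variables, we show that the answer is decided by the *verification number* $\nu$, the size of a minimum vertex cover of the covered edges of the true DAG.

First, we determine the mixing time of structure MCMC, started in the true class, on every instance up to a polynomial factor, when the edge penalty and sample size are at least of order $\nu+\log p$. Up to such factors, its worst case is $2^{\Theta(\nu)}$. Second, with the customary penalty of order $\log p$, we give models of maximum degree five on which the posterior concentrates on the true class and yet *every* local sampler needs $2^{\Omega(p)}$ steps. This covers structure MCMC, order MCMC, partition MCMC and blocked Gibbs sampling. The previous exponential lower bound for moving within a class required cliques of size $\Omega(p)$ and applied to one walk that cannot leave the class.

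## 1 Introduction

Without further modelling assumptions, observational data determine a causal DAG only up to Markov equivalence. A posterior distribution over DAGs records the remaining uncertainty, and it is normally explored by Markov chain Monte Carlo (MCMC). The standard methods are structure MCMC [MY95], order MCMC [FK03], partition MCMC [KM17] and their refinements [GH08, GM16].

Little is known about how long these methods must run. Zhou and Chang [ZC23] proved rapid mixing for a new sampler whose states are equivalence classes. They left structure MCMC and order MCMC open, and identified the sizes of the equivalence classes as the obstacle [ZC23, Section 1.3]. A sparse class can contain exponentially many DAGs, and a sampler on DAGs has to move among them. We study this obstacle in the setting most favourable to the sampler, where it is started in the correct class.

**Definition 1 (Mixing problem).** Consider a sampler whose target posterior concentrates on the equivalence class of the true DAG $G^*$. Determine its *warm mixing time* $\tau$: the least $T\ge1$ such that, from every starting state in that class, the law after $T$ steps is within total variation distance $1/3$ of stationarity.

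A lower bound on $\tau$ is also a lower bound on the usual mixing time.

Our main parameter comes from experimental design. Choo, Shiragur and Bhattacharyya [CSB22] showed that the number $\nu$ of single-vertex interventions needed to verify a DAG is the size of a minimum vertex cover of its covered edges, and that these edges form a forest. The mixing problem involves no interventions, but our upper bounds in terms of $\nu$ use this characterization.

**Contributions.** We work with Gaussian models of bounded degree under restricted strong faithfulness.

1. **Structure MCMC.** We define an efficiently computable *barrier* of an equivalence class. For edge penalties at least of order $\nu+\log p$, we prove that it equals $\tau$ up to a polynomial factor. The barrier is at most $2^{O(\nu)}$, and this is tight. In particular, mixing is polynomial when $\nu=O(\log p)$, and this range cannot be enlarged.
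2. **Local samplers.** With the customary penalty, we prove an exponential lower bound for every sampler whose edge reversals in a single step can be covered by a small linear number of vertices. The sampler may add and delete edges freely, use informed proposals, and be non-reversible.

**Outline.** Section 2 fixes the model and reviews earlier work. Section 3 states the results and Section 4 explains the ideas behind them. Complete proofs are in the appendices.

## 2 Preliminaries and related work

Fix an integer $d\ge5$ and a real number $0<\kappa\le1/25$. The letters $C$ and $c$ denote large and small positive constants that depend only on $d$ and $\kappa$. They may change between occurrences, and those in the hypotheses of a statement are chosen last. The vertex set is $V=[p]$ with $p\ge C$.

#### Graph notions

For a DAG $G$, we write $|G|$ for its number of edges, $Pa_G(v)$ for the parents of $v$, and $[G]$ for its Markov equivalence class. An *unshielded triple* is an induced path $u\sim w\sim v$. It is a *v-structure* if $u\to w\leftarrow v$.

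An ordering of an undirected graph is *perfect* if the earlier neighbours of each vertex form a clique. The orientations induced by perfect orderings are exactly the acyclic ones without v-structures. We call them *moral*, and write $\Omega(K)$ for the set of moral orientations of the skeleton induced on $K$.

For $I\subseteq V$, let $[G]_I$ consist of the members of $[G]$ that agree with $G$ on all edges touching $I$. The edges whose direction varies over $[G]_I$ split $V$ into connected components, called its *chain components*. An edge $u\to v$ is *covered* if $Pa(v)=Pa(u)\cup\{u\}$.

**Lemma 2 (Known facts).**

1. [VP90] Two DAGs are equivalent if and only if they share their skeleton and v-structures.
2. [Chi95] Reversing an edge gives an equivalent DAG if and only if the edge is covered. Such reversals connect each class.
3. [AMP97, HB12] Each chain component $K$ of $[G]_I$ induces a connected chordal graph, and all its vertices have the same parents outside $K$. The members of $[G]_I$ are obtained by choosing an element of $\Omega(K)$ independently for each $K$. The components can be computed in polynomial time.
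4. [RTL76, BT17] In a connected chordal graph, any ordered clique can begin a perfect ordering, and every moral orientation has exactly one source.

#### Verification number

The verification number $\nu(G)$ is the least $|I|$ for which $[G]_I=\{G\}$. We abbreviate $\nu=\nu(G^*)$.

**Theorem 3 ([CSB22]).** $\nu(G)$ is the size of a minimum vertex cover of the covered edges of $G$. No vertex has two incoming covered edges.

#### Data and posteriors

Write $\rho(u,v\mid S)$ for partial correlation. We use the restricted form of strong faithfulness [RSZ06, URBY13], which constrains only pairs at distance at most two.

**Definition 4 (Instance).** An *instance* is a DAG $G^*$ of maximum degree at most $d$ together with a nondegenerate law $N(0,\Sigma)$ that is Markov to $G^*$. For every $S\subseteq V\setminus\{u,v\}$ with $|S|\le d$, we require $|\rho(u,v\mid S)|\ge\kappa$ in each of the following cases:

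- $u$ and $v$ are adjacent;
- $u\to w\leftarrow v$ is a v-structure and $w\in S$;
- $u\sim w\sim v$ is any other unshielded triple and $w\notin S$.

We observe $n$ independent samples, with second moment matrix $\hat\Sigma$. Let $\mathcal D$ be the set of DAGs of in-degree at most $d$. It is a union of classes, because a covered reversal only exchanges two in-degrees. For $H\in\mathcal D$ and an edge penalty $\lambda$, put

$$
\ell(H)=-\frac n2\sum_{v\in V}\log\frac{\det\hat\Sigma_{Pa_H(v)\cup\{v\}}}{\det\hat\Sigma_{Pa_H(v)}},
\qquad W(H)=e^{\ell(H)-\lambda|H|}.
$$

The *DAG posterior* is $\pi(H)\propto W(H)$. The *order posterior* is $\pi^{\rm ord}(H)\propto \mathrm{ord}(H)\,W(H)$, where $\mathrm{ord}(H)$ counts topological orderings. For example, the BIC score with prior proportional to $p^{-a|H|}$ has $\lambda=a\log p+\frac12\log n$. All probability statements in our theorems refer to the data.

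#### Samplers

*Structure MCMC* stays put with probability $1/2$. Otherwise it picks a uniform ordered pair $(u,v)$ of distinct vertices and proposes, with equal probability, to toggle $u\to v$ or to reverse the edge between $u$ and $v$ if there is one. A proposal $H'\in\mathcal D$ from $H$ is accepted with probability $\min\{1,W(H')/W(H)\}$, and other proposals are rejected.

**Definition 5 (Local sampler).** A *sampler* for $\pi$ or $\pi^{\rm ord}$ is a finite Markov chain in which each state carries a DAG, together with a stationary distribution under which that DAG follows the posterior. It is *$b$-local* if, in every possible transition, the edges that are present before and after with opposite directions have a vertex cover of size at most $b$.

Structure MCMC is $1$-local, the reversal move of [GH08] is $2$-local, and Gibbs sampling of $b$ parent sets [GM16] is $b$-local. Order MCMC with transpositions or relocations of vertices is $2$-local. So is partition MCMC with splits, joins, relocations and swaps. For these last two methods, we attach to the state a DAG redrawn at each step from its conditional posterior.

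### 2.1 Related work

**Walks inside one class.** The closest work is that of Bernstein and Tetali [BT17], who analysed the random walk by covered reversals. They proved that it mixes exponentially slowly on two cliques of size $2p/3$ sharing $p/3$ vertices, and pointed to large overlapping cliques as the obstruction. They also gave an upper bound by a decomposition argument, a strategy we follow in Appendix D. Uniform sampling from a *given* class is possible in polynomial time by a non-local algorithm [WBL21].

**Posterior samplers.** The rapid mixing theorem of [ZC23] holds from any start, under a strong beta-min condition that concerns all orderings. Its sampler acts on classes and is not local in our sense. Our hard instances satisfy Definition 4, and we do not claim that they satisfy the hypotheses of [ZC23]. Chang, Cai and Zhou [CCZ24] avoid equivalence classes by assuming equal error variances, and obtain partial results on the local modes of an order sampler. New moves for DAG samplers continue to be proposed, for example in [NK26].

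**Verification.** Porwal, Srivastava and Sinha [PSS22] located $\nu$ within a factor of two of a class invariant, and [CGB23] proved that $\nu$ varies by at most a factor of two within a class. We need a version of these facts that compares *different* classes. We obtain it from Studený's standard imsets [Stu05].

## 3 Results

### 3.1 Structure MCMC

A covered reversal moves the source of a chain component by at most one edge. The relevant parameter measures how hard it is to move the source further.

**Definition 6 (Barrier).** For $r$ in a chain component $K$ of $[G^*]$, let $N_r$ count the members of $\Omega(K)$ with source $r$. For $r,s\in K$, let $\mathrm{cap}(r,s)$ be the maximum, over paths from $r$ to $s$ in $K$, of the smallest $N_v$ on the path. The *barrier* is

$$
\beta(G^*)=\max_K\ \max_{r,s\in K}\ \frac{\min\{N_r,N_s\}}{\mathrm{cap}(r,s)}.
$$

This is an entropic analogue of the critical depth in simulated annealing [HS88].

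**Theorem 7.** Fix an instance, and let $\lambda\ge C(\nu+\log p)$ and $n\ge C\lambda$. With probability at least $1-1/p$, we have $\pi([G^*])\ge1-e^{-\lambda/8}$, and structure MCMC satisfies

$$
\frac{\beta(G^*)}{16p}\ \le\ \tau\ \le\ Cp^6\,\beta(G^*).
$$

**Theorem 8.** For every DAG $G^*$ of maximum degree at most $d$, the barrier is computable in polynomial time and $\beta(G^*)\le(d!)^{2\nu}$. For every $13\le t\le p$, there is an instance of maximum degree five with $\nu\le t$ and $\beta(G^*)\ge(3/2)^{\lfloor(t-1)/12\rfloor}$.

Together, these give the worst-case mixing time at each verification number.

**Corollary 9.** Let $13\le t\le p$, $\lambda\ge C(t+\log p)$ and $n\ge C\lambda$. On every instance with $\nu\le t$, structure MCMC has $\tau\le p^6\,2^{O(t)}$. On some such instance it has $\tau\ge2^{\Omega(t)}/(16p)$. Each bound holds with probability at least $1-1/p$.

For $\nu=O(\log p)$, a penalty and a sample size of order $\log p$ therefore suffice for polynomial mixing. The upper bound of [BT17] does not characterize individual instances, as it grows with the ratio between the heaviest and lightest parts of the class. That ratio is exponential on one half of the graph in Section 4.2, where the barrier is constant.

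### 3.2 Local samplers

A sampler might hope to avoid the barrier by using larger moves, or by passing through DAGs with superfluous edges. Such DAGs are only polynomially less likely when $\lambda$ is of order $\log p$. The next theorem rules out both routes.

**Theorem 10.** For every $C\le t\le p$, there is an instance of maximum degree five with $\nu\le t$ that has the following property. If $\lambda\ge C\log p$ and $n\ge t^C\lambda$, then with probability at least $1-1/p$:

1. both $\pi$ and $\pi^{\rm ord}$ give $[G^*]$ mass at least $1-1/p$;
2. every $ct$-local sampler for either posterior has $\tau\ge2^{ct}$.

Taking $t=p$ gives a lower bound of $2^{\Omega(p)}$ with polynomially many samples, and more data do not help. Taking $t=\lceil\log^2p\rceil$ gives a superpolynomial bound in the high-dimensional regime where $n$ is polylogarithmic in $p$.

The failure is visible in a single edge. Both directions of a certain edge have posterior probability at least $2/5$, while a sampler started in the true class reports one of them at most a tenth of the time, in expectation, for exponentially many steps (Appendix E).

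## 4 Overview of techniques

### 4.1 Structure MCMC

Once all sources of a bounded-degree DAG are fixed, each remaining chain component with more than one vertex has a common parent. It therefore has at most $d$ vertices. It also contains a covered edge, so Theorem 3 bounds the number of such components. Thus a member of the class is specified by its sources and $O(\nu)$ further bits. This bounds the barrier and reduces the walk inside the class to a weighted walk of the sources.

To show that the posterior concentrates, we need the same description for competing classes. Define

$$
\phi_G(S)=\bigl|\{v:Pa_G(v)\cup\{v\}=S\}\bigr|-\bigl|\{v:Pa_G(v)=S\}\bigr|,
$$

which is the standard imset of [Stu05] up to sign and normalization.

**Lemma 11 (Stability of the verification number).** Let $G$ and $H$ be DAGs on the same vertices.

1. $\phi_G=\phi_H$ if and only if $[G]=[H]$.
2. $\nu(H)\le2\nu(G)+\|\phi_H-\phi_G\|_1$.
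3. For every $I$, at most $\nu(G)$ chain components of $[G]_I$ have more than one vertex.

Compare the skeletons of $H$ and $G^*$. Call an edge *extra* if it occurs only in $H$, and *missing* if it occurs only in $G^*$. Call an unshielded triple of both graphs *discordant* if it is a v-structure in exactly one. The *distance* $k(H)$ is the total number of these three kinds of defects. It depends only on $[H]$, and it vanishes exactly on $[G^*]$.

**Lemma 12 (Sizes of nearby classes).** Let $G^*$ have maximum degree at most $d$, and let $H\in\mathcal D$ have distance $k\ge1$. Then $\|\phi_H-\phi_{G^*}\|_1\le Ck$, at most $p^{Ck}$ classes in $\mathcal D$ have distance $k$, and

$$
|[H]|\le2^{C\nu}\,p^{Ck}\,|[G^*]|.
$$

Appendix B shows that $W(H)\le e^{-\lambda k/4}W(G^*)$. Hence a penalty of order $\nu+\log p$ outweighs all differences in class size.

### 4.2 Local samplers

It was observed in [CSB22] that equivalent DAGs can have differently shaped forests of covered edges. The same is true in the construction below, where a bias accumulates along the graph.

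A *block* is the graph on $x,1,2,3,4,5,y$ with maximal cliques

$$
\{x,1,2\},\qquad\{1,2,3,4\},\qquad\{2,3,4,5\},\qquad\{3,4,5,y\}.
$$

Its *terminals* are $x$ and $y$. If the orientation enters at $x$, the covered edges among $1,\dots,5$ are two disjoint edges, which give $2!\cdot2!=4$ orientations. If it enters at $y$, they form a path on three vertices, which gives $3!=6$.

The *double chain* consists of blocks $B_1,\dots,B_{2L}$ from left to right. Block $B_i$ has terminals $z_{i-1}$ and $z_i$, and its copy of $x$ is the terminal nearer to $z_L$. We call the vertices $z_i$ *junctions*. The graph is chordal, has $q=12L+1$ vertices, and has maximum degree five.

Moving the source outward by one block multiplies the number of orientations by $3/2$. So there are two modes, separated by an exponentially light middle, although all members of the class have the same score.

To handle excursions from the class, call two non-adjacent vertices a *fill pair* of an ordering if they are joined by a path whose inner vertices all come after both [RTL76]. For the distribution we choose, a DAG that represents it exactly must contain every fill pair as an extra edge. The next lemma shows that a few extra edges give only a little freedom.

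**Lemma 13 (Repair).** An ordering of the double chain with at most $j$ fill pairs can be made perfect by repositioning at most $30j$ vertices.

**Conclusion and limitations.** The verification number determines the worst-case warm mixing time of structure MCMC, and local moves cannot remove the exponential dependence. Our upper bounds do not cover the time needed to find the true class from an arbitrary start. Our lower bound does not cover tempering or moves that resample a whole class. The results concern penalized Gaussian likelihood scores, the constants are not optimized, and we report no experiments.

## A Covered edges and class sizes

### A.1 Proof of Lemma 11

**Part 1.** Let $u\to v$ be covered, with $P=Pa(u)$. Together, $u$ and $v$ contribute $+1$ at $P\cup\{u,v\}$ and $-1$ at $P$, both before and after the reversal. So $\phi$ is constant on classes, by Lemma 2.

Conversely, for nonempty $A$,

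$$
\sum_{S\supseteq A}\phi_G(S)=\bigl|\{v\in A:A\setminus\{v\}\subseteq Pa_G(v)\}\bigr|.
$$

For pairs this detects adjacency, and for unshielded triples it detects v-structures. Hence $\phi_G$ determines $[G]$.

**Part 2.** Let $\mu(G)$ count the vertices that are tails of covered edges. They form a vertex cover of the covered edges, so $\nu(G)\le\mu(G)$. Now choose one outgoing covered edge at each tail. By Theorem 3, a vertex touches at most two chosen edges. Hence $\mu(G)\le2\nu(G)$.

The sets $Pa(v)\cup\{v\}$ are distinct, and $v$ is a tail exactly when its set is the parent set of some vertex. The number of non-tails is therefore $|\{S:\phi_G(S)>0\}|$. Consequently

$$
\nu(H)\le\mu(H)\le\mu(G)+\|\phi_H-\phi_G\|_1\le2\nu(G)+\|\phi_H-\phi_G\|_1.
$$

**Part 3.** Take the first two vertices of a chain component in a topological ordering of $G$. They are adjacent, because the component has only one source. They have the same outside parents, so their edge is covered. Different components give disjoint covered edges, and Theorem 3 applies. ∎

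### A.2 Proof of Lemma 12

Let $D$ be the set of vertices occurring in a defect. Let $D^+$ consist of $D$ and its neighbours in $G^*$, so $|D^+|\le3(d+1)k$. A vertex outside $D^+$ has no neighbour in $D$ in either graph. The DAGs $H-D$ and $G^*-D$ have the same skeleton and v-structures, so they are equivalent.

Deleting $D$ changes the contribution to $\phi$ only for vertices in $D^+$. Thus $\|\phi_H-\phi_{G^*}\|_1\le8|D^+|\le Ck$. The difference is an integer vector supported on sets of size at most $d+1$. There are at most $p^{Ck}$ such vectors, and each determines at most one class.

For the last claim, let $\mathrm{src}(G)$ be the number of different source sets among the members of $[G]$.

**Step 1: fixing the sources.** Let $H'\in[H]$ have source set $I$. All members of $[H]$ with this source set lie in $[H']_I$. By Lemma 11, at most $2\nu+Ck$ chain components of $[H']_I$ have more than one vertex.

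Such a component avoids $I$. Its first vertex therefore has a parent, which is a parent of the whole component. At most $d$ of the edges from this parent are in the skeleton of $G^*$, and the others are extra. Different components use different extra edges.

These components thus contain at most $d(2\nu+Ck)+k$ vertices in total, and they span at most $d$ times as many edges. Hence

$$
|[H]|\le2^{C(\nu+k)}\,\mathrm{src}(H).
$$

**Step 2: deleting the defects.** If $H'\in[H]$, then $H'-D\in[G^*-D]$, and these two DAGs have the same sources outside $D^+$. Hence

$$
\mathrm{src}(H)\le2^{|D^+|}\,\mathrm{src}(G^*-D).
$$

**Step 3: returning to $G^*$.** A member of $[G^*-D]$ has one source in each chain component without outside parents, and no other source. So $\mathrm{src}(G^*-D)$ is at most the product of the sizes of these components. Those that meet $D^+$ contribute at most $p^{|D^+|}$.

The remaining components have no outside parents in $G^*$ either. Giving them arbitrary moral orientations in $G^*$ preserves acyclicity and all v-structures. A component $K$ has at least $|K|$ moral orientations, so the product of their sizes is at most $|[G^*]|$. Hence

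$$
\mathrm{src}(G^*-D)\le p^{|D^+|}\,|[G^*]|.
$$

Combining the three steps proves the claim. ∎

## B Likelihood estimates

Since $\ell(H)=-\frac n2\sum_S\phi_H(S)\log\det\hat\Sigma_S$, the weight $W$ is constant on classes.

Fix a topological ordering of $H$, and let $Pre(v)$ be the set of predecessors of $v$. Define

$$
\mathrm{KL}(H)=\frac12\sum_v\log\frac{\mathrm{Var}(X_v\mid X_{Pa_H(v)})}{\mathrm{Var}(X_v\mid X_{Pre(v)})}
=\frac12\sum_S(\phi_H-\phi_{G^*})(S)\log\det\Sigma_S .
$$

The equality holds because the denominators multiply to $\det\Sigma$ and the law is Markov to $G^*$. Every term of the first sum is nonnegative. Conditioning on one more variable multiplies a variance by $1-\rho^2$. So the contribution of $v$ is at least

$$
\tfrac12\,\rho\bigl(u,v\mid Pa_H(v)\bigr)^2\qquad\text{for each }u\in Pre(v)\setminus Pa_H(v).\tag{1}
$$

By Gaussianity, the contribution is zero if all these partial correlations vanish.

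**Lemma 14.** Fix an instance, and let $\lambda\ge C\log p$ and $n\ge C\lambda$. With probability at least $1-1/p$, every $H\in\mathcal D$, with $k=k(H)$, satisfies

$$
\ell(H)-\ell(G^*)\le-n\,\mathrm{KL}(H)+Ck\sqrt{n\log p},\tag{2}
$$

$$
W(H)\le e^{-\lambda k/4}\,W(G^*).\tag{3}
$$

*Proof.* We may assume $k\ge1$. Write $\delta=\phi_H-\phi_{G^*}$ and $M_S=\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2}$.

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+a$ of $\sqrt n$, except with probability $2e^{-a^2/2}$ [Ver12, Corollary 5.35]. By a union bound, with probability at least $1-1/(2p)$,

$$
\|M_S-\mathrm{Id}\|\le C\sqrt{\log p/n}\le\tfrac12\qquad\text{for all }|S|\le d+1 .
$$

We have $\ell(H)-\ell(G^*)=-n\,\mathrm{KL}(H)-\frac n2\sum_S\delta(S)\log\det M_S$. Since $\|\delta\|_1\le Ck$ by Lemma 12, this gives (2).

**Overfitting.** Let $f$ be the true density and put $f_H(x)=\prod_vf(x_v\mid x_{Pa_H(v)})$. This is a probability density that depends only on $\phi_H$. Its likelihood ratio $Z_H$ against $f$ on the sample has mean one. Markov's inequality and the count of classes in Lemma 12 give $\log Z_H\le Ck\log p$ for all $H$, with probability at least $1-1/(2p)$.

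Expanding the Gaussian densities and using $\sum_S\delta(S)|S|=0$ gives

$$
\ell(H)-\ell(G^*)=\log Z_H+\frac n2\sum_S\delta(S)\bigl(\operatorname{tr}M_S-|S|-\log\det M_S\bigr).
$$

Each bracket lies in $[0,C\log p/n]$. Therefore

$$
\ell(H)-\ell(G^*)\le Ck\log p.\tag{4}
$$

**Underfitting.** Let $k'$ count missing edges and discordant triples. Take one such defect, with ends $u$ and $v$, where $v$ is later in the ordering of $H$. We claim that $|\rho(u,v\mid Pa_H(v))|\ge\kappa$. For a missing edge, this is the first case of Definition 4. For a discordant triple $u\sim w\sim v$, there are two cases.

- If it is a v-structure in $H$, then $w\notin Pa_H(v)$, and the third case of Definition 4 applies.
- If it is a v-structure in $G^*$, then $w\in Pa_H(v)$, since otherwise $v\to w\to u$ in $H$. The second case applies.

A vertex is an end of at most $d^2$ such defects. By (1), $\mathrm{KL}(H)\ge\kappa^2k'/(2d^2)$.

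If $k'\ge k/4$, then (2) bounds $\log(W(H)/W(G^*))$ by $-cnk+Ck\sqrt{n\log p}+\lambda k$. If $k'<k/4$, then $|H|-|G^*|\ge k/2$, and (4) bounds it by $Ck\log p-\lambda k/2$. Under our hypotheses, both bounds are at most $-\lambda k/4$. ∎

## C The double chain

### C.1 Perfect orderings

In a perfect ordering, every induced path that starts at the first vertex is increasing. Indeed, its first descent would give a vertex with two non-adjacent earlier neighbours. We call this the *path property*.

**Lemma 15.**

1. The perfect orderings of a block that start at a terminal are $x,\{1,2\},\{3,4\},5,y$ and $y,\{3,4,5\},2,1,x$, where each set in braces may be ordered arbitrarily.
2. An ordering of the double chain is perfect and starts in $B_a$ if and only if it is perfect on each block and every block other than $B_a$ starts at its terminal nearer to $B_a$.

*Proof.* The listed orderings are perfect by inspection. To see that there are no others, use the path property. From $x$, apply it to $(x,u,v,y)$ and $(x,1,v,5)$ for $u\in\{1,2\}$ and $v\in\{3,4\}$, and to $(x,2,5,y)$. From $y$, apply it to $(y,v,2,x)$ for $v\in\{3,4,5\}$, to $(y,5,2,1)$, and to $(y,3,1,x)$.

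In part 2, necessity follows by applying the path property to shortest paths. Conversely, the stated conditions force the first vertex to lie in $B_a$. They also place all earlier neighbours of any vertex in one block, where they form a clique. ∎

Let $G^*$ be any moral orientation of the double chain, together with $p-q$ isolated vertices. In each block, *mark* the edge $1\sim3$. The marked edges are vertex-disjoint. The marked edge of $B_i$ *points left* if its head is adjacent to $z_{i-1}$. For a DAG $H$ containing all marked edges, let $F(H)$ count those that point left.

To treat both posteriors together, let $\omega(H)$ be $1$ for $\pi$ and $\mathrm{ord}(H)$ for $\pi^{\rm ord}$. Extend $\omega$ to sets by summation. Put $m=\lfloor L/400\rfloor$.

**Lemma 16.** For $L\ge C$, the members of $[G^*]$ with $|F-L|\le2m$ have total $\omega$-weight at most $e^{-cL}\omega([G^*])$.

*Proof.* Suppose the source of the chain lies in $B_{L+1+h}$, where $0\le h<L$. By Lemma 15, $F-L\in\{h,h+1\}$. Of the other blocks, $h$ start at $y$ and the rest start at $x$. Their orderings can be chosen in $4^{2L-1}(3/2)^h$ ways, and different choices give different orientations.

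Each of these blocks ends at its other terminal. The choices therefore fix the order of the $6(L+h)$ vertices to the left of the source block, and of the $6(L-1-h)$ vertices to its right. The two sequences can be interleaved freely. Define

$$
U_h=4^{2L-1}(3/2)^h
\qquad\text{or}\qquad
U_h=4^{2L-1}(3/2)^h\binom{12L-6}{6L+6h},
$$

for orientations or for orderings respectively. The seven vertices of the source block can be arranged or inserted in between $1$ and $q^7$ ways. So the number of moral orientations, or perfect orderings, starting in this block lies in $[U_h,q^7U_h]$. Isolated vertices multiply all counts of orderings by the same factor.

For $h<3m$ we have $h+2\le L/100$. In both cases,

$$
\frac{U_{h+1}}{U_h}\ge\frac32\left(\frac{L-h-2}{L+h+1}\right)^6\ge\frac32\left(\frac{99}{101}\right)^6\ge\frac54 .
$$

The left half is symmetric, and $|F-L|\le2m$ forces $h\le2m$. The fraction in question is thus at most

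$$
2(2m+1)q^7\,\frac{U_{2m}}{U_{3m}}\le2(2m+1)q^7(4/5)^m\le e^{-cL}.\qquad∎
$$

### C.2 Proof of Lemma 13

Let $r$ be the first vertex, and fix a block $B$ containing it. A junction $z$ shared by two blocks separates the graph into two sides. The vertices *beyond* $z$ are those on the side not containing $B\setminus\{z\}$. Call $z$ *late* if some vertex beyond it precedes it.

**Few junctions are late.** Let $z$ be late. Follow a path from $z$ towards $r$ until the first vertex $u$ that precedes $z$. Follow a path from $z$ towards an earlier vertex beyond it, until the first vertex $v$ that precedes $z$.

Then $\{u,v\}$ is a fill pair. If $v$ is not adjacent to $z$, then $\{z,v\}$ is also a fill pair. Either way, some fill pair has an endpoint equal or adjacent to $z$. Each vertex is equal or adjacent to only one junction, so at most $2j$ junctions are late.

Call a block *bad* if it has a late terminal or the ordering is not perfect on it, and *good* otherwise. A block on which the ordering is not perfect contains a fill pair. Hence at most $5j$ blocks are bad.

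**The repair.** Consider each maximal run of consecutive bad blocks. Its *anchor* is $r$ if the run contains $B$, and otherwise its terminal nearest to $B$. In the second case the anchor also belongs to a good block, so it is not late. Thus the anchor precedes the rest of its run and everything beyond the run.

Remove the other vertices of the run and reinsert them directly after the anchor, following a perfect ordering of the run that starts at the anchor. Over all runs, this moves at most $30j$ vertices.

We check the conditions of Lemma 15(2).

- A bad block is now perfectly ordered. By the path property within its run, it starts at its nearer terminal unless it is $B$.
- If $B$ is good, none of its vertices moves.
- In any other good block, only the nearer terminal can move. That terminal was first in the block. It remains first, because it is inserted with an anchor that precedes the rest of the block.

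The new ordering is therefore perfect. ∎

### C.3 The distribution

On the double chain, let the precision matrix $\Theta=\Sigma^{-1}$ be the graph Laplacian with $1$ added to the diagonal entry of $z_L$. Let the isolated vertices be independent standard normals. The matrix $\Theta$ is positive definite, with diagonal entries at most five. Its support is chordal, so the law is Markov to every moral orientation.

**Lemma 17.** Let $u,v\notin S$.

1. If a path of length $a$ joins $u$ and $v$ and avoids $S$, then $\rho(u,v\mid S)\ge5^{-a}$.
2. If $L\ge2$, $|S|\le d$ and $\rho(u,v\mid S)\ne0$, then $|\rho(u,v\mid S)|\ge L^{-C}$.

*Proof.* Let $R=V\setminus(S\cup\{u,v\})$ and write $\Theta_{RR}=5(\mathrm{Id}-A)$. The matrix $A$ is symmetric and entrywise nonnegative, and it equals $1/5$ on edges. Its largest eigenvalue is below one. By Perron–Frobenius so is its spectral radius, and hence $\Theta_{RR}^{-1}=\frac15\sum_{i\ge0}A^i$.

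The precision matrix of $(X_u,X_v)$ given $X_S$ is the Schur complement of $\Theta_{RR}$ in $\Theta_{V\setminus S}$. Its diagonal entries are at most five. The negative of its off-diagonal entry is a sum of nonnegative terms, and the given path contributes $5^{1-a}$. This proves part 1.

For part 2, subtract from each variable of a block the variable at its terminal $x$. These differences are independent across blocks and independent of $X_{z_L}\sim N(0,1)$. In each block they have the same rational covariance matrix. So a fixed integer multiple of $\Sigma$ has integer entries of size $O(L)$. Apply to this multiple the scale-invariant formula

$$
|\rho(u,v\mid S)|=\frac{|\det\Sigma_{S\cup\{u\},\,S\cup\{v\}}|}{\sqrt{\det\Sigma_{S\cup\{u\}}\det\Sigma_{S\cup\{v\}}}}.
$$

A nonzero numerator is at least one. By Hadamard's inequality, the denominator is at most $(CL)^{d+1}$. ∎

The DAG $G^*$ has no v-structures, so part 1 with $a\le2$ shows that $(G^*,\Sigma)$ is an instance. Clearly $\nu\le q$.

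## D Structure MCMC

The *flip graph* of a set of equivalent DAGs joins two members that differ by a covered reversal. Vertices of a chain component share their outside parents, so whether an edge is covered depends only on the orientation of its component. Thus the flip graph of $[G]_I$ is the Cartesian product of the flip graphs of the sets $\Omega(K)$. Each factor is connected, by Lemma 2.

### D.1 Proof of Theorem 8

We split $\Omega(K)$ according to the source, as in [HJY15]. Let $\Omega_r\subseteq\Omega(K)$ consist of the orientations with source $r$. Choose $G\in[G^*]$ in which $r$ is the source of $K$. By Lemma 2,

$$
\Omega_r\cong\prod_{K'}\Omega(K'),\tag{5}
$$

where $K'$ ranges over the chain components of $[G]_{\{r\}}$ that lie in $K$ and have more than one vertex.

Such a $K'$ avoids $r$, so its first vertex has a parent in $K\setminus K'$. This parent is adjacent to all of $K'$. Hence $|K'|\le d$ and $|\Omega(K')|\le d!$. By Lemma 11, there are at most $\nu(G)\le2\nu$ factors. So $1\le N_r\le(d!)^{2\nu}$ for every $r$, which bounds the barrier.

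Equation (5) computes each $N_r$ in polynomial time. Each $\mathrm{cap}(r,s)$ is then found by testing connectivity at every threshold $N_v$.

For the lower bound, take the instance of Appendix C with $L=\lfloor(t-1)/12\rfloor$. Lemma 15 gives $N_{z_L}=4^{2L}$ and $N_{z_0}=N_{z_{2L}}=4^L6^L$. Every path from $z_0$ to $z_{2L}$ passes through $z_L$, so $\beta(G^*)\ge(3/2)^L$. ∎

### D.2 Proof of Theorem 7

Work on the event of Lemma 14, and write $\beta=\beta(G^*)$. By (3) and Lemma 12,

$$
\pi(\mathcal D\setminus[G^*])\le\sum_{k\ge1}2^{C\nu}p^{Ck}e^{-\lambda k/4}\le e^{-\lambda/8}.
$$

Let $Q$ be structure MCMC on $[G^*]$ with all exits from the class rejected. Then $Q=\mathrm{Id}-\Lambda/(2p(p-1))$, where $\Lambda$ is the Laplacian of the flip graph. This chain is lazy and reversible, with uniform stationary law.

By (3), structure MCMC leaves the class with probability at most $e^{-\lambda/4}$ per step. Since $\beta\le(d!)^{2\nu}$ and $\lambda\ge C(\nu+\log p)$, the two chains can be coupled to agree for $Cp^6\beta$ steps with probability at least $15/16$.

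**Upper bound.** Fix a chain component $K$ and a function $g$ on $\Omega(K)$. Let $\mathcal E$ be the sum of squared differences of $g$ over the edges of the flip graph. Let $\bar g_r$ be the mean of $g$ on $\Omega_r$.

The spectral gap of the Laplacian of a Cartesian product is the least gap of a factor. The factors in (5) are connected and have at most $d!$ vertices. Therefore

$$
\mathcal V:=\sum_{r\in K}\ \sum_{G\in\Omega_r}(g(G)-\bar g_r)^2\le C\mathcal E .
$$

Let $r\sim s$ in $K$. Consider the event, within $\Omega_r$, that $r$ is the only parent of $s$ in $K$. It is nonempty by Lemma 2(4), and it depends on at most one factor of (5). So it contains at least $N_r/d!$ orientations.

Reversing $r\to s$ matches these orientations to distinct members of $\Omega_s$. For a matched pair $(G,G')$,

$$
(\bar g_r-\bar g_s)^2\le3\bigl[(\bar g_r-g(G))^2+(g(G)-g(G'))^2+(g(G')-\bar g_s)^2\bigr].
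$$

Summing over the matching gives

$$
N_r(\bar g_r-\bar g_s)^2\le3\,d!\,(\mathcal V+\mathcal E)\le C\mathcal E.\tag{6}
$$

Let $r^*$ maximize $N_r$ on $K$. Every $r$ is joined to $r^*$ by a path of length less than $p$ on which $N_v\ge N_r/\beta$. Applying (6) along this path gives $N_r(\bar g_r-\bar g_{r^*})^2\le Cp^2\beta\,\mathcal E$. Hence

$$
\sum_{G\in\Omega(K)}(g(G)-\bar g_{r^*})^2=\mathcal V+\sum_{r\in K}N_r(\bar g_r-\bar g_{r^*})^2\le Cp^3\beta\,\mathcal E .
$$

Thus $\Lambda$ has spectral gap at least $1/(Cp^3\beta)$, and $Q$ has gap $\gamma\ge1/(Cp^5\beta)$. A lazy reversible chain with uniform stationary law on $M$ states is within $1/8$ of stationarity after $\lceil\gamma^{-1}\log(8M)\rceil$ steps [LP17, Chapter 12]. Here $M\le2^{dp}$, so $Cp^6\beta$ steps suffice.

At that time, structure MCMC is within $1/8+1/16+e^{-\lambda/8}<1/3$ of $\pi$.

**Lower bound.** We may assume $\beta>16p$. Let $K,r,s$ attain the barrier, and put $Z=\{v\in K:N_v\le\mathrm{cap}(r,s)\}$. This set avoids $r$ and $s$ and separates them.

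Let $A$ be the component of $K-Z$ containing $r$. After exchanging $r$ and $s$ if needed, at most half of $\Omega(K)$ has its source in $A$. A covered reversal fixes the source or moves it to a neighbour, so the source cannot leave $A$ without entering $Z$.

Start $Q$ from the uniform law conditioned on $r$ being the source of $K$. The density with respect to the uniform law never exceeds its initial maximum. So at any given time the source lies in $Z$ with probability at most $\sum_{v\in Z}N_v/N_r\le p/\beta$.

Fix $T\le\beta/(16p)$. By a union bound and the coupling, structure MCMC at time $T$ is in $[G^*]$ with source in $A$ with probability at least $7/8$. The same holds for some fixed starting DAG in the class. This event has posterior mass at most $1/2$, so the total variation distance is at least $3/8>1/3$. ∎

## E Local samplers

We prove Theorem 10. Use the instance of Appendix C with $L=\lfloor(t-1)/12\rfloor$, and work on the event of Lemma 14. Let $\tilde\pi\propto\omega W$ be either posterior. For every $\mathcal A\subseteq\mathcal D$,

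$$
\tilde\pi(\mathcal A)\le\sum_{H\in\mathcal A}\frac{\omega(H)}{\omega([G^*])}\cdot\frac{W(H)}{W(G^*)}.\tag{7}
$$

Call $H$ *exact* if $\mathrm{KL}(H)=0$.

### E.1 DAGs that are not exact

If $H$ is not exact, then (1) and Lemma 17(2) give $\mathrm{KL}(H)\ge L^{-C}$. When $k=k(H)<L$, inequality (2) and $n\ge t^C\lambda$ yield

$$
\log\frac{W(H)}{W(G^*)}\le-nL^{-C}+CL\sqrt{n\log p}+\lambda L\le-\lambda L .
$$

When $k\ge L$, we use (3). In both cases, $W(H)/W(G^*)\le e^{-\lambda(k+L)/8}$.

Every DAG has at most $p!$ topological orderings, and every member of $[G^*]$ has at least $p!/q!$. With Lemma 12 and $\nu\le q$, this shows that all DAGs at distance $k$ together have $\omega$-weight at most $p^{C(k+L)}\omega([G^*])$. By (7) and $\lambda\ge C\log p$,

$$
\tilde\pi(\text{not exact})\le\sum_{k\ge1}p^{-2(k+L)}\le p^{-2L}.\tag{8}
$$

### E.2 Exact DAGs

Let $H$ be exact, with $j$ extra edges and a topological ordering $\sigma$. Consider a path of the double chain with ends $u$ and $v$, where $v$ follows $u$ and all inner vertices follow $v$. If $u\notin Pa_H(v)$, the path avoids $Pa_H(v)$. Then Lemma 17(1) and (1) contradict exactness.

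Hence $H$ contains every edge of the double chain and every fill pair of $\sigma$ restricted to the chain. In particular, $F(H)$ is defined and there are at most $j$ fill pairs. If $j=0$, then $H\in[G^*]$.

Apply Lemma 13, leaving the isolated vertices in their positions. This gives an ordering $\sigma'$ that induces some $G\in[G^*]$. Since marked edges are disjoint,

$$
|F(G)-F(H)|\le30j .
$$

We bound the number of preimages under this repair.

- For $\pi$, fix one $\sigma$ for each $H$. We recover $H$ from $G$, the moved vertices, the original directions of the at most $150j$ chain edges touching them, and the $j$ extra arcs.
- For $\pi^{\rm ord}$, repair every pair $(H,\sigma)$. We recover it from $(G,\sigma')$, the moved vertices with their original positions, and the extra arcs.

Both maps are at most $p^{Cj}$-to-one. By (3), $W(H)/W(G^*)\le e^{-\lambda j/4}$. So (7) shows that exact DAGs with $j$ extra edges have posterior mass at most $p^{-2j}$. Summing over $j\ge1$ and adding (8) gives $\tilde\pi([G^*])\ge1-1/p$, which is part 1 of the theorem.

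If also $j\le m/30$ and $|F(H)-L|\le m$, then $|F(G)-L|\le2m$. For these DAGs, Lemma 16 improves the mass bound to $e^{-cL}p^{-2j}$.

### E.3 The bottleneck

Let $\mathcal L$ be the set of exact DAGs with $F<L-m$, and $\mathcal R$ the set of exact DAGs with $F>L+m$. Let $\mathcal M$ contain all other members of $\mathcal D$. The estimates above give

$$
\tilde\pi(\mathcal M)\le p^{-2L}+e^{-cL}\sum_{j\ge0}p^{-2j}+\sum_{j>m/30}p^{-2j}\le e^{-c'L}
$$

for a constant $c'>0$.

Reflecting the double chain preserves $[G^*]$ and $\omega$, and it replaces $F$ by $2L-F$. Since $W$ is constant on the class,

$$
\tilde\pi(\mathcal L\cap[G^*])=\tilde\pi(\mathcal R\cap[G^*])\ge\tfrac12\bigl(1-\tfrac1p-e^{-c'L}\bigr)\ge\tfrac25 .
$$

Consider a $b$-local sampler with $b\le m$. A transition between exact DAGs changes $F$ by at most $b$, because the marked edges are disjoint and present in both. The sampler therefore cannot pass from $\mathcal L$ to $\mathcal R$ without visiting $\mathcal M$.

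Start it from its stationary law conditioned on $\mathcal L\cap[G^*]$. Its law at every later time is at most $5/2$ times the stationary law. Within $T=\lfloor e^{c'L}/50\rfloor$ steps, it thus visits $\mathcal M$ with probability at most $1/20$. Some fixed starting state in the true class satisfies the same bound.

From that state, at every time up to $T$, the set $\mathcal R$ has probability at most $1/20$. Its stationary probability is at least $2/5$. The total variation distance is therefore at least $7/20>1/3$, and $\tau>T$. Since $m$ and $L$ are both of order $t$, part 2 follows. ∎

**Remark.** The marked edge of $B_{L+1}$ points right throughout $\mathcal L\cap[G^*]$ and left throughout $\mathcal R\cap[G^*]$. Each direction thus has posterior probability at least $2/5$. From the conditioned start above, the edge points left at any given time up to $T$ with probability at most $1/20+5/(2p)\le1/10$. This proves the statement following Theorem 10.
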